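\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Err}{\operatorname{Err}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\setlist[itemize]{leftmargin=*,itemsep=2pt,parsep=0pt,topsep=2pt}

\title{The Average Is Enough: Bayes Consistency of\\ Softmax-Weighted-Sum Pooling via One Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax-Weighted-Sum (SWS) pooling lets a process reward model learn to score reasoning steps from outcome labels alone. \citet{jia2026} proved that the resulting objective is Bayes consistent at the instance level: at a small enough temperature the true labels are its unique minimizer, and every minimizing sequence converges to them in probability. Their proof takes eight lemmas, largely because SWS is not monotone in its inputs.

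We give a short, self-contained proof of both statements under the same assumptions. The odds of SWS are at most $e^{1/\alpha}$ times the odds of the plain average, \emph{with equality at the true labels}. This reduces the problem to the tangent line of one convex function of one variable. The proof also gives more. If bags have size at most $N$, the $M$-assumption holds, and $\alpha\le 1/\log(1+MN^3)$, then the mean absolute instance error of any classifier is at most $e^{1/\alpha}$ times its excess loss.
\end{abstract}

\section{Introduction}

A process reward model (PRM) scores each prefix of a reasoning trajectory. When only the outcome is labeled, training a PRM is a Multiple Instance Learning (MIL) problem in which trajectories are bags and prefixes are instances. \citet{jia2026} take this view and train with cross-entropy on the Softmax-Weighted-Sum (SWS) of the prefix scores. Their main theoretical result (their Theorems~3.1 and~3.2) says that this objective recovers every instance label, with no independence assumption within a bag.

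The difficulty is that raising one score can lower the SWS. Moreover, a wrong score on a negative instance can \emph{improve} the loss of a positive bag. The original proof, which is the only earlier one we know, meets these problems in two stages.
\begin{itemize}
\item \textit{\textbf{Extremal Analysis} of the Pooling Function}: four lemmas compute the partial derivatives of SWS, minimize it under constraints in terms of the Lambert $W$ function, and bound the effect of raising one coordinate to $1$.
\item \textit{\textbf{Successive Correction} of the Classifier}: false negatives are repaired first. False positives are then split at a threshold, and the affected bags are divided into four families. Two lemmas do this for uniqueness, and two more do it quantitatively for convergence.
\end{itemize}

We show that neither stage is needed. The loss of a positive bag is bounded below by a convex function of the \emph{average} score, and the true labels attain this bound. One tangent line therefore compares an arbitrary classifier with the truth in all coordinates at once. We keep one idea from \citet{jia2026}: whatever false positives gain on positive bags is paid for on negative bags, through their $M$-assumption.

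This paper makes three contributions:
\begin{itemize}
\item \textbf{Conceptually}, we explain the consistency of SWS by comparing it with average pooling. The comparison uses only that the weight function is increasing and has a large ratio between its endpoint values.
\item \textbf{Technically}, we derive both consistency theorems from a single excess loss bound. The complete proof (Appendices~\ref{app:sws}--\ref{app:consistency}) has one elementary lemma and uses no result of \citet{jia2026}.
\item \textbf{Quantitatively}, for fixed $N\ge2$ the admissible temperature improves from $O(\log M/M)$ to $(1+o(1))/\log M$ as $M\to\infty$, which is asymptotically optimal.
\end{itemize}

\section{Preliminaries}

\subsection{Multiple Instance Learning}

Each point $x$ of an instance space $\cX$ has a label $y(x)\in\{0,1\}$. We call $x$ \emph{positive} if $y(x)=1$ and \emph{negative} otherwise. A \emph{bag} is a tuple $B=(x_1,\dots,x_n)$ with $1\le n\le N$, and its label is $y(B)=\max_i y(x_i)$. Bags are drawn from an arbitrary distribution $\PP$. A \emph{classifier} is a function $f:\cX\to[0,1]$, and $f^*=y$ denotes the true one. All sets and functions are taken to be measurable, and logarithms are natural.

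We measure the quality of a classifier by its mean absolute instance error,
\[
\Err(f)=\EE_{B\sim\PP}\Big[\frac1n\sum_{i=1}^n|f(x_i)-y(x_i)|\Big].
\]

\subsection{Softmax-Weighted-Sum Pooling}

Fix a temperature $\alpha>0$ and write $K=e^{1/\alpha}>1$. For scores $\bm p\in[0,1]^n$, the SWS and the average are
\[
\hat p=\frac{\sum_i p_iK^{p_i}}{\sum_i K^{p_i}},
\qquad
\bar p=\frac1n\sum_i p_i .
\]
With $p_i=f(x_i)$, the cross-entropy loss $\ell_f(B)\in[0,\infty]$ equals $-\log\hat p$ on a positive bag and $-\log(1-\hat p)$ on a negative bag. The expected loss is $\cL(f)=\EE_{B\sim\PP}\,\ell_f(B)$.

\section{Analysis}

\subsection{SWS Pooling as Shifted Average Pooling}

At small temperature it is natural to compare SWS with the maximum. But the maximum ignores all positive instances except one, so it cannot explain why all of them are recovered. The average depends on every score. With $\operatorname{logit}t=\log\frac{t}{1-t}$, Lemma~\ref{lem:average} states that
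\[
\operatorname{logit}\bar p\;\le\;\operatorname{logit}\hat p\;\le\;\operatorname{logit}\bar p+\frac1\alpha ,
\]
with equality on the right when every score is $0$ or $1$. Each inequality handles one kind of bag.
\begin{itemize}
\item \textbf{Negative bags.} By the left inequality, false positives are penalized at a rate that does not shrink with the temperature.
\item \textbf{Positive bags.} The true labels already receive the full shift $1/\alpha$. Another classifier can do better only by having a larger average, and its gain per unit of average is at most $N^2/K$.
\end{itemize}
For large $K$ the penalty exceeds the gain, provided that negative instances occur often enough in negative bags.

\subsection{Theoretical Analysis}

The following definition and assumption of \citet{jia2026} make this proviso precise.

\begin{definition}[Bag cover set]
For $S\subseteq\cX$, let $\cC(S)$ be the set of bags that meet $S$. Let $\cC^+(S)$ and $\cC^-(S)$ consist of its positive and its negative members, respectively.
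\end{definition}

\begin{assumption}[$M$-Assumption]\label{ass:M}
For some $M>0$, every set $S$ of negative instances satisfies
\[
\PP(\cC^+(S))\le M\,\PP(\cC^-(S)).
\]
\end{assumption}

This is their ratio condition with the denominator cleared. Our main estimate is the following.

\begin{theorem}[Excess loss bound]\label{thm:bound}
Suppose that Assumption~\ref{ass:M} holds and that
\begin{equation}\label{eq:alpha}
0<\alpha\le\frac{1}{\log(1+MN^3)} .
\end{equation}
Then $\cL(f^*)$ is finite, and every classifier $f$ satisfies
\[
\Err(f)\le e^{1/\alpha}\bigl(\cL(f)-\cL(f^*)\bigr).
\]
\end{theorem}

The two theorems of \citet{jia2026} assert that some small temperature has the properties below. We obtain them for every temperature in~\eqref{eq:alpha}.

\begin{theorem}[Unique global minimizer]\label{thm:unique}
Under Assumption~\ref{ass:M} and~\eqref{eq:alpha}, a classifier $f$ minimizes $\cL$ if and only if $\PP\bigl(\cC(\{x:f(x)\ne y(x)\})\bigr)=0$. In particular, $\cL(f^*)=\inf_f\cL(f)$.
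\end{theorem}

\begin{theorem}[Convergence in probability]\label{thm:converge}
Under Assumption~\ref{ass:M} and~\eqref{eq:alpha}, if $\cL(f_l)\to\cL(f^*)$, then for each $\varepsilon>0$,
\[
\PP\bigl(\cC(\{x:|f_l(x)-f^*(x)|\ge\varepsilon\})\bigr)\to0 .
\]
\end{theorem}

\paragraph{Role of the temperature.}
\citet{jia2026} describe a trade-off: a large $\alpha$ can break consistency, while a small $\alpha$ leaves some positive instances with little training signal. In Theorem~\ref{thm:bound} these effects appear as condition~\eqref{eq:alpha} and the factor $e^{1/\alpha}$. Both are unavoidable. The next result shows this, and it is not needed for the theorems above.

\begin{proposition}[Tightness]\label{prop:tight}
Let $N\ge2$.
\begin{enumerate}[label=(\alph*),itemsep=2pt,topsep=2pt]
\item For all $\alpha,M>0$, there are a distribution satisfying Assumption~\ref{ass:M} and a classifier $f$ with
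\[
\Err(f)\ge(1-1/N)\,e^{1/\alpha}\bigl(\cL(f)-\cL(f^*)\bigr)>0 .
\]
\item For every $M\ge3$, there is a distribution satisfying Assumption~\ref{ass:M} for which $f^*$ minimizes $\cL$ only if
\[
e^{1/\alpha}\ge\frac{M(N-1)}{2\,(1+\log(1+M))}.
\]
\end{enumerate}
\end{proposition}

Thus for fixed $N\ge2$ and $M\to\infty$, the threshold in~\eqref{eq:alpha} is optimal up to a factor $1+o(1)$. For comparison, the original proof sets $\omega=W_0((N-1)/e)$, where $W_0$ is the principal branch of the Lambert function, and requires
\begin{equation}\label{eq:old}
\alpha<\frac1{2(\omega+1)},\qquad
-\log\bigl(\alpha(2\omega+1)\bigr)+M\log(1-\alpha\omega)>0 .
\end{equation}
The second condition forces $M\alpha\omega<\log(1/\alpha)$, and hence $\alpha=O(\log M/M)$.

All proofs are given in Appendix~\ref{app:proofs}.

\section{Conclusion}

On a positive bag, the SWS loss lies above a convex function of the average score and touches it at the true labels. Together with the $M$-assumption, this gives a linear bound on instance error in terms of excess loss. Uniqueness of the minimizer and convergence in probability both follow directly.

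\section*{Limitations}

Like the original theorems, ours concern the population loss with noiseless bag labels and bounded bag size. They do not address finite samples or the convergence of gradient training.

We have not optimized the factor $N^3$, and neither of the ranges \eqref{eq:alpha} and~\eqref{eq:old} contains the other for all $M$ and $N$. For example, when $M=1$ and $N$ is large, \eqref{eq:old} admits somewhat larger temperatures. This does not affect the original statements, which claim only that a suitable temperature exists.

\appendix

\section{Related Work}

\subsection{Multiple Instance Learning}

\citet{blum1998} reduce MIL with independent instances to learning with one-sided label noise. \citet{sabato2012} allow dependence within a bag and study bag-level learning. \citet{jang2024} examine which deep MIL methods are learnable at the instance level. The closest work is that of \citet{jia2026}, to whom the setting, Assumption~\ref{ass:M} and the two consistency statements are due.

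As a function, SWS is the auto-pool operator of \citet{mcfee2018} with parameter $1/\alpha$. They already use the boundedness of the scores to bound the softmax weights (their Proposition~1 and Eq.~9), and they note that softmax pooling resembles averaging on large bags. Bounding a weighted mean by sending its weights to their extreme values is also familiar from work on sample selection bias \citep{aronow2013}. Part~(ii) of Lemma~\ref{lem:average} is an estimate of this kind. What we add is the observation that the true labels attain it, so that it controls the \emph{excess} loss. Part~(i) is a case of Chebyshev's sum inequality.

\subsection{Excess Risk Bounds}

Proving consistency by bounding the target error in terms of an excess surrogate risk is standard in supervised classification \citep{zhang2004,bartlett2006}. \citet{wang2023} bound instance risk by a weakly supervised risk when the instances in a group are independent and identically distributed. Theorem~\ref{thm:bound} is a bound of this type for SWS with dependent instances.

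\section{Proof of Theorems}\label{app:proofs}

\subsection{A Mathematical Property of Softmax-Weighted-Sum}\label{app:sws}

Define
\[
g(t)=\log\Bigl(1+\frac{1-t}{Kt}\Bigr)\quad\text{for }0<t\le1,\qquad g(0)=+\infty .
\]
The derivative $g'(t)=-1/\bigl(t\,(1+(K-1)t)\bigr)$ is increasing, so $g$ is convex.

\begin{lemma}[Comparison with average pooling]\label{lem:average}
Every $\bm p\in[0,1]^n$ satisfies
\[
\text{(i)}\quad \hat p\ge\bar p,
\qquad\qquad
\text{(ii)}\quad -\log\hat p\ge g(\bar p),
\]
and (ii) is an equality when $\bm p\in\{0,1\}^n$.
\end{lemma}

\begin{proof}
Since $K^t$ increases with $t$, we have $\sum_i(p_i-\bar p)K^{p_i}=\sum_i(p_i-\bar p)(K^{p_i}-K^{\bar p})\ge0$, which is~(i).

If $\bar p=0$, both sides of (ii) are $+\infty$. Otherwise $1\le K^{p_i}\le K$ gives
\[
\frac1{\hat p}=1+\frac{\sum_i(1-p_i)K^{p_i}}{\sum_ip_iK^{p_i}}\ge1+\frac{1-\bar p}{K\bar p}.
\]
For $p_i\in\{0,1\}$ we have $(1-p_i)K^{p_i}=1-p_i$ and $p_iK^{p_i}=Kp_i$, so binary vectors give equality.
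\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}\label{app:bound}

\begin{proof}
The loss of $f^*$ is $0$ on negative bags, and it is at most $\log N$ on positive bags by Lemma~\ref{lem:average}(i). Hence $\cL(f^*)$ is finite, and $\Delta=\ell_f(B)-\ell_{f^*}(B)$ has expectation $\cL(f)-\cL(f^*)\in(-\infty,+\infty]$.

With $p_i=f(x_i)$, split the mean error on the bag $B$ into the two nonnegative parts
\[
u=\frac1n\sum_{i:\,y(x_i)=1}(1-p_i),
\qquad
v=\frac1n\sum_{i:\,y(x_i)=0}p_i .
\]
For a function $h$ of the bag, write $\EE^+h=\EE[h\,\mathbf 1_{y(B)=1}]$ and $\EE^-h=\EE[h\,\mathbf 1_{y(B)=0}]$. Since $u=0$ on negative bags, $\Err(f)=\EE^+u+\EE^+v+\EE^-v$.

\smallskip
\noindent\textbf{Step 1: Negative bags.}
Here $\bar p=v$, so Lemma~\ref{lem:average}(i) gives
\begin{equation}\label{eq:neg}
\Delta=-\log(1-\hat p)\ge\hat p\ge v .
\end{equation}

\noindent\textbf{Step 2: Positive bags.}
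Let $\rho\in[1/N,1]$ be the fraction of positive instances in the bag, so that $\bar p=\rho-u+v$. By Lemma~\ref{lem:average}(ii), $\ell_f(B)\ge g(\bar p)$ and $\ell_{f^*}(B)=g(\rho)$. The convex function $g$ lies above its tangent at $\rho$, so
\[
\Delta\ge g(\bar p)-g(\rho)\ge g'(\rho)(\bar p-\rho)=\frac{u-v}{\rho\,(1+(K-1)\rho)} .
\]
The denominator is at most $K$ and at least $K\rho^2\ge K/N^2$. Therefore
\begin{equation}\label{eq:pos}
K\Delta\ge u-N^2v .
\end{equation}

\noindent\textbf{Step 3: The $M$-assumption.}
Let $b$ be the largest score of a negative instance in $B$, with $b=0$ if there is none. For $t\ge0$, the event $\{b>t\}$ is $\cC(S_t)$, where $S_t=\{x:y(x)=0,\ f(x)>t\}$. Hence
\[
\EE^+b=\int_0^1\PP(\cC^+(S_t))\,dt\le M\int_0^1\PP(\cC^-(S_t))\,dt=M\,\EE^-b .
\]
On a positive bag $v\le(1-\rho)b\le(1-1/N)b$, and on every bag $b\le Nv$. Thus
\begin{equation}\label{eq:transfer}
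\EE^+v\le M(N-1)\,\EE^-v .
\end{equation}

\noindent\textbf{Combining the three steps.}
Taking expectations in \eqref{eq:neg} and~\eqref{eq:pos},
\begin{align*}
K\bigl(\cL(f)-\cL(f^*)\bigr)
&\ge\EE^+u-N^2\,\EE^+v+K\,\EE^-v\\
&=\Err(f)+\bigl[(K-1)\,\EE^-v-(N^2+1)\,\EE^+v\bigr].
\end{align*}
Condition~\eqref{eq:alpha} gives $K-1\ge MN^3\ge M(N-1)(N^2+1)$, so the bracket is nonnegative by~\eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:unique} and~\ref{thm:converge}}\label{app:consistency}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By Theorem~\ref{thm:bound}, $f^*$ is a minimizer and every minimizer $f$ has $\Err(f)=0$. The latter says that $f=y$ on all instances of almost every bag, that is, $\PP(\cC(\{f\ne y\}))=0$. Conversely, any such $f$ has $\ell_f=\ell_{f^*}$ almost surely, so it is a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
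A bag that meets $\{|f_l-f^*|\ge\varepsilon\}$ has mean error at least $\varepsilon/N$. By Markov's inequality and Theorem~\ref{thm:bound},
\[
\PP\bigl(\cC(\{|f_l-f^*|\ge\varepsilon\})\bigr)\le\frac N\varepsilon\,\Err(f_l)\le\frac{NK}{\varepsilon}\bigl(\cL(f_l)-\cL(f^*)\bigr)\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tight}}

\begin{proof}
(a) Let $\PP$ be concentrated on one bag of $N$ distinct positive instances, so that Assumption~\ref{ass:M} holds trivially. Let $f$ be $0$ on the first instance and $1$ on the others. Then $\Err(f)=1/N$, $\cL(f^*)=0$, and
\[
0<\cL(f)=\log\Bigl(1+\frac1{(N-1)K}\Bigr)\le\frac1{(N-1)K}.
\]

(b) Let $\cX$ consist of negative instances $z_1,\dots,z_{N-1}$ and one positive instance $x$. Give the bag $(z_1,\dots,z_{N-1})$ probability $1/(M+1)$ and the bag $(z_1,\dots,z_{N-1},x)$ probability $M/(M+1)$. Assumption~\ref{ass:M} then holds with equality. If $f^*$ is a minimizer, its loss is at most that of the constant classifier $M/(M+1)$. Multiplying both losses by $M+1$ gives
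\[
M\log\Bigl(1+\frac{N-1}K\Bigr)\le M\log\Bigl(1+\frac1M\Bigr)+\log(1+M)\le1+\log(1+M).
\]
Put $s=(1+\log(1+M))/M$. Since $M\ge3$, we have $0<s\le1$. Hence $(N-1)/K\le e^s-1\le2s$, which is the claim.
\end{proof}

\end{document}
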